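\documentclass[a4paper]{article}

\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\D}{\mathcal{D}}
\newcommand{\heap}{\textnormal{\textsc{Heap}}}
\newcommand{\Succ}{\textnormal{\textsc{Succ}}}
\newcommand{\seen}{\textnormal{\textsc{Seen}}}
\newcommand{\query}{\textnormal{\textbf{Query}}}
\newcommand{\expand}{\textnormal{\textbf{Expand}}}
\newcommand{\push}{\textnormal{\textbf{Push}}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\fin}{\mathsf{end}}
\newcommand{\HS}{\textnormal{\textsc{Heap Search}}}

\begin{document}

\title{A Short Proof that Heap Search is Loss Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of listing the programs of a probabilistic grammar from the most likely to the least likely.
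The \HS{} algorithm solves it with one heap per non-terminal, and its existing correctness proofs show that the next program always reaches its heap in time.
We give a simpler proof which never needs this statement.
Order and completeness follow from two short inductions on programs, neither of which uses the other.
The same argument covers the original algorithm on acyclic grammars and its recent correction on recursive grammars, with arbitrary ties, for finite and infinite sets of programs.
\end{abstract}

\section{Introduction}

A program synthesiser guided by a learned model receives a probability for each program, and tests candidates until one of them meets the specification.
To test as few as possible it should try the likely programs first.
There are far too many programs to sort, so the sorted list has to be produced on demand.
\citet{Fijalkow2022} introduced \HS{} for this purpose.
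Their main result (Theorem~1 in their paper) states that it outputs all programs, without repetition and by non-increasing probability, and is therefore loss optimal.

Their proof examines the first query that fails to return the next most likely program.
\citet{Matricon2026} later found that the original pseudocode is correct on acyclic grammars but can fail on recursive ones.
They repaired it by exchanging two steps, and proved the new version correct by maintaining three invariants along the sequence of calls.
Both proofs compare the run with the true ranking of the programs, and show that the next program in this ranking is in the heap when it is needed.
That statement mixes order, completeness and timing, so all three must be carried through one induction.
It also presupposes a ranking, and both proofs are written for programs with distinct probabilities.

We let the algorithm run, possibly forever, and only then look at the list of programs popped from each heap.
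Such a list is sorted for a local reason, whether or not programs are missing from it.
To see that none is missing we show that the lists are closed under the rules of the grammar, and for this it does not matter when a program arrives.

\paragraph*{Our contributions:}
\begin{itemize}
\item A proof of the loss optimality of \HS{} in which order and completeness are independent. Each takes one induction on the size of programs, after a lemma on the control flow that involves no probabilities.
\item A single treatment of both versions of the algorithm, which allows ties and heaps that become empty.
\end{itemize}

\section{Probabilistic grammars and loss}

A probabilistic context-free grammar (PCFG) has finitely many non-terminals, including an initial one $S$, and finitely many rules $T \to^p f(T_1,\dots,T_k)$ with $k \ge 0$.
The probabilities $p$ of the rules from a given $T$ sum to at most~$1$.
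A \emph{program from $T$} is a finite derivation tree $x = f(x_1,\dots,x_k)$, where $f$ identifies a rule as above and each \emph{argument} $x_i$ is a program from $T_i$.
Its probability is
\[
\D(x) = p \cdot \D(x_1) \cdots \D(x_k).
\]
As usual the grammar is trimmed, so that every non-terminal has a program.

The grammar is \emph{acyclic} if the non-terminals can be ordered so that in every rule the $T_i$ are lower than $T$, and \emph{recursive} otherwise.
In a recursive grammar we take all rule probabilities to be positive.
This only discards programs of probability $0$, which do not affect the loss and could not in general be listed, since infinitely many programs would have to precede them.

We use two properties of $\D$.
\begin{itemize}
\item[(M)] Replacing an argument by one that is no more likely yields a program that is no more likely.
\item[(F)] For each program $z$ from $T$, only finitely many programs from $T$ are at least as likely as $z$.
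\end{itemize}
The product formula gives (M).
For (F), an acyclic grammar has finitely many programs; in a recursive one $\D(z) > 0$, and the programs from $T$ have total probability at most $1$.

When $\D$ is a distribution on the programs from $S$, the \emph{loss} of a (possibly randomised) search algorithm is the expected number of tries it needs to output a hidden target drawn from $\D$.
An algorithm is \emph{loss optimal} if no algorithm has a smaller loss.

\section{The \textsc{Heap Search} algorithm and\\ its loss optimality}

For each non-terminal $T$ the algorithm keeps a heap $\heap_T$ of candidates, a set $\seen_T$ of all candidates pushed so far, and a table $\Succ_T$ of answers to past queries.
All three start empty.
A pop removes and returns a most likely program of the heap, or returns the symbol $\fin$ if the heap is empty.
The symbol $\start$ is used to ask for the first program.

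Algorithm~\ref{algo} shows both versions.
The \emph{early} version, from~\citet{Fijalkow2022}, expands a program as soon as it is popped.
The \emph{late} version, from~\citet{Matricon2026}, waits until that program is queried.

\begin{algorithm}[t]
\caption{\HS}
\label{algo}
\begin{algorithmic}[1]
\ForAll{rules $T \to f(T_1,\dots,T_k)$}
  \State $\push(T, f(m_{T_1},\dots,m_{T_k}))$ \label{line:seed}
\EndFor
\ForAll{non-terminals $T$} \Comment{lowest first in the early version}
  \State $\query(T,\start)$ \label{line:first} \Comment{pops $m_T$}
\EndFor
\State $x \gets m_S$
\While{$x \ne \fin$}
  \State output $x$; \ $x \gets \query(S,x)$
\EndWhile
\Statex
\Procedure{Query}{$T,x$}
  \If{$x$ is not a key of $\Succ_T$}
    \State $\expand(T,x)$ \Comment{late version only}
    \State $\Succ_T[x] \gets \mathrm{pop}(\heap_T)$
    \State $\expand(T,\Succ_T[x])$ \Comment{early version only}
  \EndIf
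  \State \Return $\Succ_T[x]$
\EndProcedure
\Statex
\Procedure{Expand}{$T,x$} \Comment{does nothing on $\start$ and $\fin$}
  \State write $x = f(x_1,\dots,x_k)$, with rule $T \to f(T_1,\dots,T_k)$
  \For{$i = 1,\dots,k$}
    \State $y \gets \query(T_i,x_i)$
    \If{$y \ne \fin$}
      \State $\push(T, f(x_1,\dots,x_{i-1},y,x_{i+1},\dots,x_k))$
    \EndIf
  \EndFor
\EndProcedure
\Statex
\Procedure{Push}{$T,z$}
  \If{$z \notin \seen_T$}
    \State add $z$ to $\seen_T$, and to $\heap_T$ with priority $\D(z)$
  \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

Both versions start from a precomputed most likely program $m_T$ for each $T$, of the form $f(m_{T_1},\dots,m_{T_k})$ for some rule from $T$.
A tie at the first pop of $\heap_T$ is resolved in favour of $m_T$.
All other ties may be resolved in any way, even inconsistently over time.

\begin{theorem}
\label{thm}
Run the early version of \HS{} on an acyclic PCFG, or the late version on any PCFG.
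Then each program from $S$ is output exactly once, and the probabilities of the outputs are non-increasing.
Hence \HS{} is loss optimal.
\end{theorem}

We refer to Appendix~\ref{appendix} for the standard choice of the $m_T$, and for examples showing that neither the convention on the first pop nor the restriction on the early version can be dropped.

We first check that each table is a linked list of the results of the pops.

\begin{lemma}
\label{lem}
Every call terminates.
After the initial pushes, the pops and expansions at a non-terminal $T$ alternate, for as long as they go on:
\[
\text{pop } x^1, \quad \text{expand } x^1, \quad \text{pop } x^2, \quad \text{expand } x^2, \quad \dots
\]
Moreover $\query(T,x^n)$ returns $x^{n+1}$, and a pop returning $\fin$ is the last one.
\end{lemma}

\begin{proof}
Nested queries go to a smaller program (late version) or to a lower non-terminal (early version).
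So calls terminate, no query is nested in an identical one, and no key is written twice.

Apart from $x^0 = \start$, only programs that have been popped are queried.
This is clear for the main loop.
An argument of a pushed program originates either as the answer to a query, or as some $m_{T_i}$, which line~\ref{line:first} pops before any program from $T$ is expanded.

The $(n+1)$-th pop at $T$ is therefore stored under one of the keys $x^0,\dots,x^n$.
By induction all but $x^n$ are taken, so this pop is made by $\query(T,x^n)$, and $x^n \ne \fin$.
The late version expands $x^n$ in this call, just before the pop.
The early version expands $x^n$ just after the $n$-th pop, querying only lower non-terminals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $L_T$ be the list, finite or infinite, of the programs popped from $\heap_T$ during the whole run.
It starts with $m_T$, and thanks to $\seen_T$ it has no repetition.
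By Lemma~\ref{lem} the output of the algorithm is $L_S$.

\medskip\noindent\textbf{Order.}
Let $x'$ come right after $x$ in some $L_T$.
We show $\D(x') \le \D(x)$ by induction on the size of $x$.
If $x'$ was in the heap when $x$ was popped, this is immediate.
Otherwise $x'$ was pushed by the expansion of $x$, so it is $x$ with an argument $x_i$ replaced by the program right after $x_i$ in $L_{T_i}$.
We conclude by the induction hypothesis for $x_i$ and (M).

\medskip\noindent\textbf{Completeness.}
Call $T$ \emph{active} if every program in $L_T$ is queried at some point.
The main loop makes $S$ active.
If $T$ is active, every program $z$ pushed at $T$ belongs to $L_T$.
Indeed the pops either end with an empty heap or go on forever, and by (F) only finitely many of them can prefer another program to~$z$.

We show by induction on size that every program $y$ from an active $T$ belongs to $L_T$.
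Write $y = f(y_1,\dots,y_k)$, with rule $T \to f(T_1,\dots,T_k)$, and let
\[
G = \{ f(z_1,\dots,z_k) : z_1 \in L_{T_1}, \dots, z_k \in L_{T_k} \}.
\]
The element $f(m_{T_1},\dots,m_{T_k})$ is pushed at line~\ref{line:seed}.
An element of $G$ that is pushed is in $L_T$, so it is queried, hence expanded.
This pushes the elements obtained by moving one argument one step along its list.
Thus all of $G$ is in $L_T$ and gets expanded.
These expansions query every program of every $L_{T_i}$, so each $T_i$ is active.
By induction $y_i \in L_{T_i}$ for all $i$, which gives $y \in G \subseteq L_T$.

\medskip\noindent\textbf{Loss.}
Let $p_1 \ge p_2 \ge \cdots$ be the probabilities along $L_S$, padded with zeros if it is finite.
Any algorithm misses the target in its first $n$ tries with probability at least $1 - (p_1 + \dots + p_n)$, and \HS{} attains this bound for every $n$.
The loss is the sum of these probabilities of missing over $n \ge 0$.
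\end{proof}

\paragraph*{An example.}
The statement we have avoided, that the next program of a given ranking is in the heap, can be false in a run covered by Theorem~\ref{thm}.
Consider
\[
S \to^{1} f(T) \quad ; \quad T \to^{1/3} a \quad ; \quad T \to^{1/3} b \quad ; \quad T \to^{1/3} c,
\]
and break ties by the ranking $a,b,c$ at $T$ and the ranking $f(a),f(c),f(b)$ at $S$.
Once $f(a)$ has been expanded $\heap_S$ contains only $f(b)$, although $f(c)$ ranks next.
The output $f(a),f(b),f(c)$ is nevertheless sorted and complete.
To handle ties, an argument through successors needs a ranking compatible with the substitution of arguments.
The proof above needs no ranking.

\section{Discussion}

\subsection{Related work}

The closest proofs are those of \citet[Appendix~C]{Fijalkow2022} and \citet[Section~3.2]{Matricon2026}; the authors of the second also report a formalisation in Lean.
Its three invariants say that the popped programs form an initial segment of the true ranking and are linked in that order, that their arguments have been popped, and that the heaps and tables agree with the expansions made so far.
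Our Lemma~\ref{lem} corresponds to the bookkeeping in these invariants.
What disappears is the claim about initial segments, together with the predecessor argument that maintains it.
The observation that $G$ can be traversed by advancing one argument at a time underlies the algorithm itself, and is common to all three proofs.

Lazy enumeration with one priority queue per non-terminal goes back to $k$-best parsing~\citep{Jimenez2000,Huang2005}.
\citet{Buchse2010} prove correctness and termination for a functional variant on cyclic hypergraphs.
\citet{Deep2021} analyse a similar algorithm for database queries, by induction along a tree decomposition.

Our individual steps have classical ancestors.
Pops are monotone when no inserted element beats the last one popped: this is familiar from the algorithms of \citet{Dijkstra1959} and \citet{Knuth1977}, is explicit in \citet{Felzenszwalb2007}, and is one of the invariants of \textsc{Eco Search}~\citep{Matricon2026}.
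Showing that the limit of a fair run is closed under the rules is the usual route to completeness in saturation-based theorem proving~\citep{Bachmair2001}.
The optimality of guessing by non-increasing probability is also standard, see for instance \citet{Massey1994}.

\subsection{Contributions and Outlook}

The algorithm and its guarantee are due to the authors cited above.
Our contribution is to show that its order and its completeness can be proved separately, even though the heaps feed one another recursively and only on demand.
The separation also shows what each hypothesis is for: order uses only (M), and completeness uses only (F).
Given the initial programs $m_T$, the enumeration is thus correct for any priority function with these two properties, multiplicative or not.
It would be interesting to know whether the same separation shortens the analysis of \textsc{Eco Search}.

\begin{thebibliography}{99}

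\bibitem[Bachmair and Ganzinger(2001)]{Bachmair2001}
L.~Bachmair and H.~Ganzinger.
Resolution theorem proving.
In \emph{Handbook of Automated Reasoning}, 2001.

\bibitem[B{\"u}chse et~al.(2010)]{Buchse2010}
M.~B{\"u}chse, D.~Geisler, T.~St{\"u}ber, and H.~Vogler.
$n$-best parsing revisited.
In \emph{Workshop on Applications of Tree Automata in Natural Language Processing}, pages 46--54, 2010.

\bibitem[Deep and Koutris(2021)]{Deep2021}
S.~Deep and P.~Koutris.
Ranked enumeration of conjunctive query results.
In \emph{ICDT}, 2021. arXiv:1902.02698.

\bibitem[Dijkstra(1959)]{Dijkstra1959}
E.~W. Dijkstra.
A note on two problems in connexion with graphs.
\emph{Numerische Mathematik}, 1:269--271, 1959.

\bibitem[Felzenszwalb and McAllester(2007)]{Felzenszwalb2007}
P.~F. Felzenszwalb and D.~McAllester.
The generalized A* architecture.
\emph{Journal of Artificial Intelligence Research}, 29:153--190, 2007.

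\bibitem[Fijalkow et~al.(2022)]{Fijalkow2022}
N.~Fijalkow, G.~Lagarde, T.~Matricon, K.~Ellis, P.~Ohlmann, and A.~Potta.
Scaling neural program synthesis with distribution-based search.
In \emph{AAAI}, 2022. arXiv:2110.12485.

\bibitem[Huang and Chiang(2005)]{Huang2005}
L.~Huang and D.~Chiang.
Better $k$-best parsing.
In \emph{IWPT}, pages 53--64, 2005.

\bibitem[Jim{\'e}nez and Marzal(2000)]{Jimenez2000}
V.~M. Jim{\'e}nez and A.~Marzal.
Computation of the $N$ best parse trees for weighted and stochastic context-free grammars.
In \emph{Advances in Pattern Recognition (SSPR/SPR)}, 2000.

\bibitem[Knuth(1977)]{Knuth1977}
D.~E. Knuth.
A generalization of Dijkstra's algorithm.
\emph{Information Processing Letters}, 6(1):1--5, 1977.

\bibitem[Massey(1994)]{Massey1994}
J.~L. Massey.
Guessing and entropy.
In \emph{IEEE International Symposium on Information Theory}, 1994.

\bibitem[Matricon et~al.(2026)]{Matricon2026}
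T.~Matricon, N.~Fijalkow, and G.~Lagarde.
Eco Search: a constant-delay best-first search algorithm for program synthesis.
arXiv:2412.17330, extended version, 2026. Preliminary version in \emph{AAAI}, 2025.

\end{thebibliography}

\appendix

\section{Details on the hypotheses}
\label{appendix}

\subsection{The initial programs}

The programs $m_T$ are those produced by the usual dynamic programming; we recall why they can be chosen in the required form.
In an acyclic grammar, proceed from the lowest non-terminal upwards, and let $m_T$ be a most likely program of the form $f(m_{T_1},\dots,m_{T_k})$.
By (M) it is most likely among all programs from $T$.

In a recursive grammar, most likely programs exist by (F).
Let $s(T)$ be the least size of a most likely program from $T$, and let $T \to f(T_1,\dots,T_k)$ be the rule at the root of one of that size.
Since probabilities are positive its arguments are most likely too, so $s(T_i) < s(T)$.
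We can thus define $m_T = f(m_{T_1},\dots,m_{T_k})$ by induction on $s(T)$.

\subsection{The first pop}

The pseudocode of \citet{Fijalkow2022} leaves the first queries and the empty heaps implicit.
Algorithm~\ref{algo} makes them explicit with dummy symbols, as \citet{Matricon2026} do.
The first pop has to agree with the choice of $m_T$.
Consider
\[
S \to^{1} f(T) \quad ; \quad T \to^{1/2} a \quad ; \quad T \to^{1/2} b,
\]
with $m_T = a$.
If the first pop at $T$ returned $b$, then $\query(T,a)$ would return $a$, and $f(b)$ would never be pushed.

\subsection{The early version on recursive grammars}

The following is the example of \citet{Matricon2026}, with probabilities in place of costs:
\[
S \to^{1} g(U) \quad ; \quad U \to^{1/2} u \quad ; \quad U \to^{1/2} h(S).
\]
Once $u$ has been popped at $U$, the call $\query(S,\start)$ pops $g(u)$ and expands it.
This pops and expands $h(g(u))$, which calls $\query(S,g(u))$ while $\heap_S$ is empty.
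The answer $\fin$ is stored, and the enumeration stops after $g(u)$.
Here the alternation of Lemma~\ref{lem} fails, because the second pop at $S$ takes place inside the first expansion.

\end{document}
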